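# Exact Stein Tests of Goodness-of-fit for Classes of Time-to-Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-to-event data are usually right-censored, and the censoring distribution is unknown. Stein tests of goodness-of-fit deal with this through identities that hold for every censoring distribution. Such identities are available for a single null distribution, but most hypotheses of practical interest are classes of models. In this paper we determine which classes admit one. For any class of analytic hazard functions, parametric or not, we prove that four objects exist together or not at all: a Stein identity, a non-trivial test with exact null rejection probability, a non-trivial unbiased test, and a certain multilinear relation among the values of the hazard. It follows that exact tests exist for the Weibull, Gompertz and log-logistic families. There is none, at any sample size, for the log-normal family or for the value of a survival probability. A gamma family of known shape has one if and only if the shape is an integer, and a two-sample transformation model has one if and only if its hazards are proportional. For log-linear hazards, Weibull quantiles and the Cox model, we construct exact tests that are consistent and have the local power of an ideally calibrated kernel Stein test, with no condition on the censoring distribution.

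## 1 Introduction

Clinical trials and reliability studies record the time until an event, such as a death or the failure of a component. Some subjects leave the study first, and for them only a lower bound on the event time is known. This is *right censoring*. The distribution of the censoring times is an unknown nuisance parameter.

We consider testing whether such data come from a given class of models. Without censoring, the standard classes have *exact* tests, whose rejection probability is exactly $\alpha$ throughout the null hypothesis. They come from invariance for the Weibull and log-normal families, from sufficiency for the gamma family, from signs for a quantile, and from ranks for a transformation model [Thoman et al., 1969; Lehmann and Romano, 2005]. Invariance survives Type II censoring, but none of these arguments applies under unknown random censoring [Lawless, 2003]. There one relies on large-sample approximations or on the bootstrap [Akritas, 1988; Hjort, 1990; Bothma et al., 2021].

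Kernel Stein tests [Chwialkowski et al., 2016; Liu et al., 2016] start from an operator that produces functions with mean zero under the null. Fernández et al. [2020] introduced three such operators for censored data. Two of them are exactly centred, for every censoring distribution, under a single null distribution. The third is meant for the class $\lambda=\gamma\lambda_0$ with $\gamma$ unknown. It is centred only in the limit, its theory needs strong conditions on the censoring, and the authors report an inflated type I error. Later kernel tests for composite hypotheses are also asymptotic [Escanciano and de Uña-Álvarez, 2026]. In finite samples, de Roos and Jacobs [2026] describe all test martingales for one hypothesis, the equality of two hazards. To our knowledge, it was not known which model classes have an exact Stein operator, or an exact test, at all.

In the present work we answer this question. We allow the operator to act on several observations at once. A Weibull hazard satisfies $\lambda(t_1)\lambda(t_2)=\lambda(t_3)\lambda(t_4)$ whenever $t_1t_2=t_3t_4$, and this gives an exact operator on four observations. Our main result, Theorem 4, says that exact tests exist *if and only if* the hazards satisfy a relation of this kind. Table 1 lists the consequences.

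| Null hypothesis | Non-trivial exact test under unknown censoring |
|---|---|
| $\lambda=\gamma\lambda_0$; Weibull; Gompertz | yes, with no loss of local power |
| Weibull with a given quantile | yes, with no loss of local power |
| Cox model for finitely many groups | yes, with no loss of local power |
| Log-logistic; Burr XII; Gompertz–Makeham | yes |
| Gamma with known shape $a$ | if and only if $a$ is an integer |
| Log-normal; gamma with unknown shape | no |
| A given survival probability, with no model | no |
| Two-sample transformation model with a given effect | if and only if the hazards are proportional |

*Table 1: Consequences of Theorems 4 and 6. Without censoring, every row has a non-trivial exact test.*

The negative results say that the unordered censored sample is a complete statistic. The closest earlier work of this kind concerns uncensored data: Linnik [1968] on similar tests, Hoeffding [1977] on unbiased estimators of zero, and Mattner [1996] on complete order statistics in parametric models. The special role of the Cox model resembles that of the logit model in panel data [Chamberlain, 2010].

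Section 2 fixes the setting and Section 3 constructs the operators. Section 4 states the characterization. Section 5 builds exact tests with full local power, and Section 6 applies the characterization to standard models. Proofs are in the Appendix.

## 2 Background

**Censored Data.** Let $I=(0,\infty)$. Each subject has a covariate $Z$ in a finite set $\mathcal Z$. In one-sample problems $\mathcal Z$ is a single point and we omit it. A *hazard* is a measurable function $\lambda:I\times\mathcal Z\to[0,\infty)$ whose integral in $t$ is finite over bounded intervals and infinite over $I$. Given $Z=z$, the survival time $X$ has survival function $S_X(t)=\exp(-\int_0^t\lambda(s,z)ds)$, and the censoring time $C\in(0,\infty]$ is independent of $X$ with an arbitrary law $G_z$. We observe independent copies of
$$O=(T,\Delta,Z),\qquad T=\min\{X,C\},\qquad \Delta=\mathbb 1\{X\le C\}.$$
Write $P$ for the law of $O$ and $y(t,z)=P(T\ge t,Z=z)$. The uncensored observations have distribution
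$$\nu(dt,z):=P(T\in dt,\Delta=1,Z=z)=y(t,z)\lambda(t,z)\,dt.\tag{2.1}$$

A *model class* $\mathcal L$ is a non-empty set of hazards. A law $P$ is *null* if it arises from some $\lambda\in\mathcal L$, with any censoring laws and any law of $Z$. The class is *analytic* if all its members are positive and real-analytic in $t\in I$. No regularity in a parameter is assumed.

**Kernel Stein Discrepancy.** For $k\in L^2(\nu)$, the martingale integral
$$\int k\,dM:=\Delta\,k(T,Z)-\int_0^Tk(t,Z)\lambda(t,Z)\,dt$$
has mean zero. The martingale Stein operator of Fernández et al. [2020] is the case $k=\omega'/\lambda$. Let $\omega$ range over the unit ball of a reproducing kernel Hilbert space with kernel $K$. The supremum of the sample mean is then $\|n^{-1}\sum_i\int\xi\,dM_i\|$, with feature map $\xi(t)=\partial_tK(t,\cdot)/\lambda(t)$.

**Exact Tests.** Fix $\alpha\in(0,1)$. A test is a measurable function $\varphi(O_1,\dots,O_n)\in[0,1]$, the probability of rejecting. It is *exact* (or similar) if $\mathbb E_P\varphi=\alpha$ for every null $P$. It is *unbiased* if $\mathbb E_P\varphi\le\alpha$ whenever $\lambda\in\mathcal L$ and $\mathbb E_P\varphi\ge\alpha$ whenever $\lambda\notin\mathcal L$. It is *non-trivial* if $\mathbb E_P\varphi\ne\alpha$ for some $P$ with a density. Densities and null sets refer to Lebesgue measure in $t$ and counting measure in $(\delta,z)$.

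## 3 Stein Operators for Model Classes

**Definition 1.** A *Stein function* of order $m$ for $\mathcal L$ is a symmetric measurable function $g(O_1,\dots,O_m)$ that is integrable with mean zero under every null $P$. It is *non-trivial* if it is not zero almost everywhere.

A Stein operator maps functions $\omega$ to Stein functions. We display operators before symmetrization, which does not change their means.

### 3.1 Proportional Stein Operator

Let $\lambda=\gamma\lambda_0$ with $\gamma$ unknown. For a bounded, compactly supported $\omega$ on $I^2$ with $\omega(s,t)=-\omega(t,s)$, put
$$(\mathcal T\omega)(O_1,O_2)=\Delta_1\int_0^{T_2}\omega(T_1,t)\lambda_0(t)\,dt .$$
By (2.1) its mean is $\gamma\iint\omega(s,t)(y\lambda_0)(s)(y\lambda_0)(t)\,ds\,dt=0$. Antisymmetric functions are the original device of Stein [1986]. Gill and Schumacher [1987] used similar cross products in an asymptotic test of proportional hazards.

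### 3.2 Weibull Stein Operator

Let $\lambda(t)=\gamma t^{\kappa-1}$ with both parameters unknown. For a bounded, compactly supported $\omega$ on $I^4$ with $\omega(t_1,t_2;t_3,t_4)=-\omega(t_3,t_4;t_1,t_2)$, put
$$(\mathcal T\omega)(O_1,\dots,O_4)=\Delta_1\Delta_2\int_0^\infty\omega(T_1,T_2;rT_1,T_2/r)\,\mathbb 1\{T_3\ge rT_1,\ T_4\ge T_2/r\}\,\frac{dr}r .$$
With $t_3=rt_1$ and $t_4=t_2/r$, its mean is
$$\iiint\omega(t_1,t_2;t_3,t_4)\prod_{i=1}^4y(t_i)\;\lambda(t_1)\lambda(t_2)\,dt_1\,dt_2\,\frac{dr}r .$$
The substitution $(t_1,t_2,r)\mapsto(t_3,t_4,1/r)$ changes the sign of $\omega$ and preserves everything else. Hence the mean is zero.

### 3.3 Stein Operator of a Free Relation

Fix $z_1,\dots,z_m\in\mathcal Z$ and write $[m]=\{1,\dots,m\}$. For $t\in I^m$ and $A\subseteq[m]$, put
$$t_A=(t_i)_{i\in A},\qquad \lambda^A(t)=\prod_{i\in A}\lambda(t_i,z_i),\qquad \Delta^A=\prod_{i\in A}\Delta_i,$$
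where empty products equal 1. Call $t$ *separated* if the pairs $(t_i,z_i)$ are distinct.

**Definition 2.** Let $\Sigma\subseteq I^m$ be a connected real-analytic submanifold consisting of separated points. A set $A\subseteq[m]$ is *free* on $\Sigma$ if it is empty or if $\{t_A:t\in\Sigma\}$ has an interior point. The class $\mathcal L$ satisfies a *free relation* on $\Sigma$ if, for every $t\in\Sigma$, there are numbers $a_A(t)$, not all zero, such that
$$\sum_{A\text{ free}}a_A(t)\,\lambda^A(t)=0\qquad\text{for all }\lambda\in\mathcal L.$$

For the Weibull class, $\Sigma$ is a piece of the hypersurface $t_1t_2=t_3t_4$, and the sets $\{1,2\}$ and $\{3,4\}$ are free. Freeness matters because each factor $\lambda(t_i)$ must be supplied by an observed event, and event times cannot be required to fall in a null set. The other coordinates only need to know whether a subject is at risk, which is observed at every time.

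**Proposition 3.** Let $\pi$ be a probability measure on $I^m$. Let $\mathcal A$ be a collection of sets $A\subseteq[m]$ such that $t_A$ has a bounded density $p_A$ under $\pi$, with $p_\emptyset=1$. For bounded measurable $\omega$ and $a_A$, define the bounded function
$$(\mathcal T\omega)(O_1,\dots,O_m)=\prod_{i=1}^m\mathbb 1\{Z_i=z_i\}\sum_{A\in\mathcal A}\Delta^Ap_A(T_A)\int\omega(t)a_A(t)\prod_{i\notin A}\mathbb 1\{T_i\ge t_i\}\;\pi(dt\mid t_A=T_A).$$
Then, for every hazard and all censoring laws,
$$\mathbb E_P[\mathcal T\omega]=\int\omega(t)\prod_{i=1}^my(t_i,z_i)\sum_{A\in\mathcal A}a_A(t)\lambda^A(t)\;\pi(dt).\tag{3.1}$$

In particular, $\mathcal T$ is a Stein operator if the last sum vanishes $\pi$-almost surely for each $\lambda\in\mathcal L$.

## 4 Existence of Exact Tests

**Theorem 4.** Let $\mathcal L$ be an analytic model class. The following are equivalent.

- (a) For some sample size there is a non-trivial exact test.
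- (b) For some sample size there is a non-trivial unbiased test.
- (c) There is a non-trivial Stein function of some order.
- (d) $\mathcal L$ satisfies a free relation, for some $m$, $z_1,\dots,z_m$ and $\Sigma$.

The main implication is (c)⇒(d). Since the censoring law can be perturbed near any time, a Stein identity can be localized. This turns it into an equation $\sum_A\lambda^Au_A=0$, whose coefficients $u_A$ are Schwartz distributions that do not depend on $\lambda$. They may be singular, as they are in the Weibull example. The proof uses symmetry to remove coincident times, and then finds $\Sigma$ from the support of the $u_A$.

When (d) fails, restricting to light censoring does not help. The mean of a test is a polynomial in $s$ when $G_z$ is replaced by $(1-s)\delta_\infty+sG_z$. So a test that is exact whenever every $G_z$ puts mass at least $1-\varepsilon$ at $\infty$ is exact for all censoring laws.

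Theorem 4 does not exclude conservative or asymptotic tests. It shows that, when (d) fails, every non-trivial test of level $\alpha$ has power below $\alpha$ against some alternative.

## 5 Goodness-of-fit Test via Stein Functions

We now show that, given enough Stein functions, exactness costs no asymptotic power. In this section $\mathcal L$ need not be analytic.

### 5.1 Theoretical Analysis

To first order, every bounded Stein function is a martingale integral.

**Proposition 5.** Let $g$ be a bounded Stein function of order $m$ and let $P$ be null. Put
$$g^{(1)}(o)=m\,\mathbb E_P\,g(o,O_2,\dots,O_m),\qquad k_g(t,z)=g^{(1)}(t,1,z)-g^{(1)}(t,0,z).$$
Then $g^{(1)}(O)=\int k_g\,dM$.

Let $\mathcal D$ be a countable family of bounded Stein functions. For a null $P$, define
$$\mathcal N_P=\Big\{\eta\in L^2(\nu):\int k_g\,\eta\,d\nu=0\text{ for all }g\in\mathcal D\Big\}.$$
Let $\xi:I\times\mathcal Z\to\mathcal H$ be a measurable feature map into a separable Hilbert space. Let $\xi_P$ be obtained by subtracting from each coordinate of $\xi$ its $L^2(\nu)$-projection on $\mathcal N_P$.

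**Technical Conditions**

**a)** *Integrability:* $\|\xi\|_\nu^2:=\int\|\xi\|^2d\nu<\infty$. This holds for every $P$ if $\xi$ is bounded.

**b)** *Non-degeneracy:* $\|\xi_P\|_\nu>0$.

Our benchmark is the kernel Stein test that knows the true null law $P$:
$$\varphi_n^P=\mathbb 1\Big\{\Big\|n^{-1/2}\sum_{i=1}^n\int\xi_P\,dM_i\Big\|^2>q_P\Big\}.$$
Here $q_P$ is the upper $\alpha$-quantile of the limit law of the statistic.

**Theorem 6.** There are tests $\varphi_n$, depending only on $\mathcal D$, $\xi$ and $\alpha$, with the following properties.

- (i) For every $n$, $\varphi_n$ is exact.
- (ii) For every null $P$ satisfying a) and b), $\varphi_n-\varphi_n^P\to0$ in probability under $P$, and hence under every sequence of alternatives contiguous to $P$.
- (iii) $\mathbb E_P\varphi_n\to1$ for every $P$ such that $\mathbb E_Pg\ne0$ for some $g\in\mathcal D$.

The next result gives three classes for which $\mathcal N_P$ is just the space of nuisance scores. The benchmark is then the efficient-score form of the kernel Stein test; compare Escanciano and de Uña-Álvarez [2026]. Let $\tau_z$ be the right endpoint of $\{t:y(t,z)>0\}$, or 0 if this set is empty. Call $P$ *undetected* if $\mathbb E_Pg=0$ for all $g\in\mathcal D$.

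**Proposition 7.** Each of the following classes has a countable family $\mathcal D$ with the stated properties.

1. *Log-linear hazards* $\gamma\lambda_0(t)e^{\theta\cdot b(t)}$. Here $\gamma>0$ and $\theta\in\mathbb R^d$ are unknown, $d\ge0$, $\lambda_0>0$ is continuous, and $1,b_1,\dots,b_d$ are analytic and linearly independent. Then $\mathcal N_P=\operatorname{span}(1,b_1,\dots,b_d)\cap L^2(\nu)$. If $P$ is undetected, its hazard has this form, with $\gamma\ge0$, almost everywhere on $(0,\tau)$.
2. *Weibull hazards with $S_X(t_0)=s_0$*, for given $t_0>0$ and $s_0\in(0,1)$. Then $\mathcal N_P$ is spanned by $1+\kappa\log(t/t_0)$, where $\kappa$ is the shape. If $P$ is undetected, its hazard agrees almost everywhere on $(0,\tau)$ with zero or with a member of the class.
3. *The Cox model* $\lambda(t,z)=\gamma_z\lambda_0(t)$, with $\lambda_0$ and all $\gamma_z>0$ unknown. Then $\mathcal N_P$ consists of the functions $\eta_0(t)+c_z$ in $L^2(\nu)$. If $P$ is undetected, then $\lambda(\cdot,z)$ and $\lambda(\cdot,z')$ are linearly dependent on $(0,\tau_z\wedge\tau_{z'})$ for all $z,z'$.

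Case 1 contains the Weibull and Gompertz families. With $d=0$ it is the proportional class of Fernández et al. [2020], which therefore has an exact and consistent test for every censoring law. In case 2, the choice $\xi\equiv1$ makes $\varphi_n^P$ the two-sided efficient score test. Inverting $\varphi_n$ then gives randomized confidence sets for Weibull quantiles with coverage exactly $1-\alpha$.

### 5.2 Hedged Tests

The rejection probability is the final capital of a gambler who starts with about $\alpha$ and bets on Stein functions. The bets are fair under every null law, which gives exactness. The stakes are chosen to replicate the benchmark. This is delta hedging, as in the game-theoretic central limit theorem of Shafer and Vovk [2001]. Related representations of tests by martingales and bets appear in Koning and van Meer [2025] and in *Leave-one-out testing by betting* [2027].

Put $\ell=\lfloor\log n\rfloor$ and $L=\lfloor n^{1/4}\rfloor$, and fix an orthonormal basis $(e_j)$ of $\mathcal H$. A *candidate* is a finite sum $g=\sum_jg_je_j$, where each $g_j$ is a rational linear combination of members of $\mathcal D$. Orders are matched by adding dummy arguments and symmetrizing, which does not change $k_g$. Enumerate the candidates, starting with 0. Among the first $\ell$, retain those whose order and supremum norm are at most $\ell$ and which involve only $e_1,\dots,e_\ell$.

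Split the sample into four parts. The first two have size $\lfloor\sqrt n\rfloor$. The third consists of $\lfloor\sqrt n\rfloor$ blocks of size $L$. The fourth consists of $B$ blocks of size $L$, as many as remain, so that $BL/n\to1$.

**1) Screening, on the first part.** Take the functions of order at most $\ell$ among the first $\ell$ members of $\mathcal D$, scaled so that $|g|\le1$. Evaluate each on its own $\lfloor\sqrt n/\ell^2\rfloor$ disjoint groups of observations. For each value toss a coin with success probability $(1+g)/2$. Let $\varphi'$ be the probability, given the data, that the success frequency for some function differs from $1/2$ by more than $n^{-1/8}$. Let $\alpha_n$ be the probability of this event for fair coins.

**2) Selection, on the second part.** Let $\hat g$ be the retained candidate that minimizes an estimate of $\|k_g-\xi\mathbb 1\{\|\xi\|\le\ell\}\|_\nu^2$. The estimate is given in Appendix A.3. For any block, let $U\in\mathbb R^\ell$ be $Ln^{-1/2}$ times the U-statistic of $\hat g$ on that block.

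**3) Calibration, on the third part.** Let $\hat\Gamma$ be $B$ times the average of $UU^\top$ over its blocks. Let $N$ be a standard normal vector. Let $\hat q$ be the smaller of $\ell$ and the upper $\alpha$-quantile of $\|\hat\Gamma^{1/2}N\|^2$. Fix a smooth non-decreasing $\chi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and put
$$f(x)=\chi\big(\ell(\|x\|^2-\hat q)\big),\qquad \hat v_b(x)=\mathbb E_N\,f\big(x+\sqrt{1-b/B}\;\hat\Gamma^{1/2}N\big).$$

**4) Hedging, on the fourth part.** With $Y_b=U_1+\dots+U_b$, put
$$W_0=\frac{\alpha-\alpha_n}{1-\alpha_n},\qquad W_b=W_{b-1}+\langle\nabla\hat v_b(Y_{b-1}),U_b\rangle .$$
Let $\sigma$ be the first $b$ with $W_b\notin[n^{-1/5},1-n^{-1/5}]$, or $B$ if there is none.

**5) Decision.** Reject with probability $\varphi_n=\varphi'+(1-\varphi')W_\sigma$. For $n$ below a constant $n_0(\alpha)$, put $\varphi_n=\alpha$.

This procedure is designed for the proof. Its constants are not optimized, $n_0$ is very large, and we make no claim about its power in moderate samples. In small samples, any binomial test applied to the coins of step 1 is exact.

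## 6 Examples and Results

**One-sample models.**

**Theorem 8.**

- (i) Let $x(t)=t$ or $x(t)=\log t$. The class of positive hazards of the form
$$\lambda(t)=x'(t)\,\frac{a+be^{\kappa x(t)}}{c+de^{\kappa x(t)}},$$
with all five parameters unknown, has a non-trivial exact test. Hence so do the Weibull, Gompertz–Makeham, log-logistic and Burr XII families, and mixtures of two exponentials.
- (ii) A class that contains the log-normal laws with one fixed $\sigma$ and all $\mu$ in an open interval has no non-trivial exact test.
- (iii) The gamma family with known shape $a>0$ and unknown rate has a non-trivial exact test if and only if $a$ is an integer. The gamma family with unknown shape has none.
- (iv) For $t_0>0$ and $s_0\in(0,1)$, the class of all hazards with $S_X(t_0)=s_0$ has no non-trivial exact test.

Part (iv) says that the sign test has no exact analogue under unknown censoring, even with randomization.

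**Transformation models.** Let $r_z$, $z\in\mathcal Z$, be known positive analytic functions on $\mathbb R$, integrable at $-\infty$ but not at $+\infty$. Consider the class
$$\lambda(t,z)=H'(t)\,r_z(H(t)),\tag{6.1}$$
where $H:I\to\mathbb R$ is an unknown analytic bijection with $H'>0$. A linear transformation model with a given coefficient $\beta$ has $r_z(u)=r(u+\beta z)$, where $r$ is the hazard of the error. Without censoring, the law of the ranks given the covariates does not depend on $H$, so every such model with at least two groups has exact tests.

**Theorem 9.** The class (6.1) has a non-trivial exact test if and only if the functions $r_z$ are linearly dependent. For two groups, this holds if and only if the two hazards are proportional.

For example, a non-zero effect in the two-sample proportional odds or probit model cannot be tested exactly. If every value of $\beta$ can be tested exactly, then $r(u+\beta)/r(u)$ is constant in $u$ for every $\beta$, so $r$ is an exponential function. This characterizes the model of Cox [1972].

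# Appendix

## A Proofs and Derivations

### A.1 Proofs of Section 3: Stein Operators for Model Classes

#### Proof of Proposition 3

Consider the term indexed by $A$. Integrating out $O_i$ for $i\notin A$ replaces $\mathbb 1\{Z_i=z_i,T_i\ge t_i\}$ by $y(t_i,z_i)$. By (2.1), the remaining observations are integrated against $\lambda^A(t)\prod_{i\in A}y(t_i,z_i)\,dt_A$. Since $\pi(dt\mid t_A)\,p_A(t_A)\,dt_A=\pi(dt)$, summing over $A$ gives (3.1). ∎

### A.2 Proofs of Section 4: Existence of Exact Tests

Write $\partial_{A^c}=\prod_{i\notin A}\partial/\partial t_i$. A distribution on an open subset of $\mathbb R^n$ is *of type $A$* if, on every relatively compact open subset, it equals $\partial_{A^c}w$ for an integrable function $w$.

**Lemma 10.** Let $u$ be of type $A$.

- (i) If $A\neq\emptyset$ and $\{t_A:t\in\operatorname{supp}u\}$ is a null set, then $u=0$.
- (ii) If $\operatorname{supp}u\subseteq\{t_i=t_j\}$ with $i\ne j$, then $(t_i-t_j)^ru=0$, where $r=|\{i,j\}\setminus A|$.

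*Proof.* Let $\Psi$ be a test function, and write $u=\partial_{A^c}w$ near its support.

(i) The projection $E$ of $\operatorname{supp}u\cap\operatorname{supp}\Psi$ is compact and null. Let $\zeta_\varepsilon(t_A)\in[0,1]$ be smooth, equal to 1 near $E$, and supported within distance $\varepsilon$ of $E$. The operator $\partial_{A^c}$ does not act on $\zeta_\varepsilon$. Therefore
$$|\langle u,\Psi\rangle|=|\langle u,\zeta_\varepsilon\Psi\rangle|\le\int\zeta_\varepsilon\,|w\,\partial_{A^c}\Psi|\to0 .$$

(ii) Put $F=t_i-t_j$, and let $\zeta\in C_c^\infty(\mathbb R)$ equal 1 near 0. Then $\langle u,F^r\Psi\rangle=\langle u,F^r\zeta(F/\varepsilon)\Psi\rangle$. At most $r$ of the derivatives in $\partial_{A^c}$ act on $F^r\zeta(F/\varepsilon)$. Hence $\partial_{A^c}[F^r\zeta(F/\varepsilon)\Psi]$ is bounded uniformly in $\varepsilon\le1$, and it tends to zero off $\{F=0\}$. Dominated convergence finishes the proof. ∎

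#### Proof of Theorem 4

**(d)⇒(b).** Let $A$ be a non-empty free set. By Sard's theorem, $t\mapsto t_A$ is a submersion at some point of $\Sigma$. Since $\Sigma$ is connected and analytic, it is a submersion on a dense open subset. In the intersection of these subsets, choose $t^*$ to maximize the rank of the matrix $(\lambda^A(t))_{\lambda\in\mathcal L,\,A\text{ free}}$. The rank is constant near $t^*$, so the coefficients $a_A(t)$ can be chosen continuous there and not all zero.

The point $t^*$ is separated, so a continuous positive hazard can take any positive values at the pairs $(t_i^*,z_i)$. Choose one, $\lambda_*$, with $\sum_Aa_A(t^*)\lambda_*^A(t^*)\ne0$. Let $\pi$ have a smooth density on $\Sigma$, with compact support in a small neighbourhood of $t^*$ on which this sum keeps its sign. A submersion maps $\pi$ to a law with a bounded density, so Proposition 3 applies.

The function $g=\mathcal T1$ is bounded and has mean zero under every null law. Its mean is non-zero under $\lambda_*$ with exponential censoring and uniform $Z$. For small $c>0$, put
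$$\varphi=\alpha+c\,g(O_1,\dots,O_m)\,g(O_{m+1},\dots,O_{2m}).$$
This test has rejection probability $\alpha+c(\mathbb E_Pg)^2$, so it is unbiased and non-trivial.

**(b)⇒(a).** Adding a small compactly supported bump to $\lambda\in\mathcal L$ gives a hazard that is not analytic, and hence not in $\mathcal L$. So every null law is a total variation limit of alternatives, and every unbiased test is exact.

**(a)⇒(c).** Symmetrize $\varphi-\alpha$.

**(c)⇒(d).** Let $g$ be a non-trivial Stein function of order $n$.

*Step 1: localization.* The mean of $g$ is a homogeneous polynomial in the probabilities $P(Z=z)$, and all its coefficients vanish. By symmetry, $g$ has mean zero given $(Z_1,\dots,Z_n)$. Fix values $z_1,\dots,z_n$ for which $g$ is not zero almost everywhere, and regard $g$ as a function on $(I\times\{0,1\})^n$. It is locally integrable, because exponential censoring gives a null law with a positive continuous density.

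Let $\lambda\in\mathcal L$ and $\lambda_i=\lambda(\cdot,z_i)$. Let $Q_i$ be the law of $(T,\Delta)$ for the hazard $\lambda_i$ and an arbitrary censoring law $G_i$. Then
$$\int g\,dQ_1\cdots dQ_n=0.\tag{A.1}$$
To see this, give group $z$ the censoring law $\sum_{i:z_i=z}c_iG_i$, with positive weights summing to one. Integrability under this mixture gives integrability in (A.1). The mean is a polynomial in the weights, homogeneous in the weights of each group, so it vanishes identically. By symmetry, its coefficient of $c_1\cdots c_n$ is a positive multiple of the left side of (A.1).

Call a signed measure on $I\times\{0,1\}$ *smooth* if its two densities belong to $C_c^\infty(I)$. The smooth measures of total mass zero are exactly the measures $\mu_{a,b}$, for $a,b\in C_c^\infty(I)$, defined by
$$\int\big(w_0(t)+\delta w_1(t)\big)\,d\mu_{a,b}=\int(aw_1-b'w_0)\,dt .$$
Let $\psi\in C_c^\infty(I)$. Change the survival function of $G_i$ from $e^{-t}$ to $e^{-t}+\varepsilon\psi(t)\exp(\int_0^t\lambda_i)$, which is still a survival function for small $\varepsilon$. The survival function of $T$ changes by $\varepsilon\psi$. By (2.1), $Q_i$ therefore changes by $\varepsilon\mu_{\lambda_i\psi,\psi}$.

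Fix a smooth probability measure, and let $E_i$ denote integration against it in the $i$-th variable. Then
$$g=\sum_{J\subseteq[n]}g_J,\qquad g_J=\prod_{i\in J}(1-E_i)\prod_{i\notin J}E_i\;g .$$
Choose a maximal $J$ such that $g_J$ is not zero almost everywhere. It is non-empty, since a constant with mean zero is zero. In (A.1), take the differences just described in each variable of $J$, and use exponential censoring in the other variables. Measures of mass zero in the variables of $J$ annihilate every $g_{J'}$ with $J'\not\supseteq J$. By maximality, only $g_J$ remains:
$$\int g_J\prod_{i\in J}d\mu_{\lambda_i\psi_i,\psi_i}=0.\tag{A.2}$$

Relabel so that $J=[n]$, and write $g_J(t,\delta)=\sum_A\delta^Aw_A(t)$. The distribution $u_A=\partial_{A^c}w_A$ is of type $A$, and
$$\int g_J\prod_id\mu_{a_i,b_i}=\sum_A\Big\langle u_A,\prod_{i\in A}a_i(t_i)\prod_{i\notin A}b_i(t_i)\Big\rangle.\tag{A.3}$$
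Tensor products of test functions determine a distribution. Hence (A.2) and (A.3) give
$$\sum_A\lambda^Au_A=0\quad\text{on }I^n,\qquad\text{for every }\lambda\in\mathcal L.\tag{A.4}$$

The $u_A$ are not all zero. Otherwise (A.3), together with $E_ig_J=0$, would show that $g_J$ integrates to zero against every product of smooth measures, so $g_J=0$. Note also that a permutation $\varsigma$ preserving $(z_i)$ leaves $g_J$ invariant, and so carries $u_A$ to $u_{\varsigma A}$.

*Step 2: removing coincident times.* Let $\mathcal K=\bigcup_A\operatorname{supp}u_A$. Each $t\in I^n$ partitions $[n]$ into classes of indices with the same pair $(t_i,z_i)$. Choose $t^*\in\mathcal K$ with the largest number $m$ of classes.

Let $\Omega$ be an open box around $t^*$ that uses one interval for each class, with disjoint intervals for different classes having the same $z$. Let $D$ be the set of points of $\Omega$ whose coordinates agree within each class. We identify $D$ with a box of separated points in $I^m$. The partition of any point of $\Omega$ refines that of $t^*$, so maximality gives $\mathcal K\cap\Omega\subseteq D$.

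Work on $\Omega$. Let $i\ne j$ lie in one class, put $F=t_i-t_j$, and apply Lemma 10(ii).

- If both $i$ and $j$ lie in $A$, then $u_A=0$.
- If exactly one does, then $Fu_A=0$.
- If neither does, then $F^2u_A=0$, and $u_A$ is invariant under the transposition $\varsigma$ of $i$ and $j$. For a test function $\Psi$ we get $\langle u_A,F\Psi\rangle=\frac12\langle u_A,F(\Psi-\Psi\circ\varsigma)\rangle$. This is zero, because $\Psi-\Psi\circ\varsigma$ is $F$ times a test function.

Thus $Fu_A=0$ in all cases. By Taylor's formula, a test function vanishing on $D$ is a sum of such differences $F$ times test functions. Hence $\langle u_A,\Psi\rangle=\langle\tilde u_A,\Psi|_D\rangle$ for a distribution $\tilde u_A$ on $D$.

For a set $R\subseteq[m]$ of classes, let $v_R$ be the sum of $\tilde u_A$ over the sets $A$ consisting of one index from each class in $R$. Permutations within classes fix $D$ pointwise, so the terms of this sum are equal. Since $t^*\in\mathcal K$, the $v_R$ are therefore not all zero.

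Each $v_R$ is of type $R$. Indeed, take one of these sets $A$, and extend it to a set of representatives of all the classes. Extend a test function $\psi$ on $D$ to $\Omega$ as $\psi(\text{representatives})\prod_i\zeta_i(t_i)$. Here $i$ runs over the other indices, and the $\zeta_i$ are cutoffs equal to 1 on large compact intervals. None of these indices is in $A$. So, on a given relatively compact subset of $D$,
$$\tilde u_A=\pm\,\partial_{R^c}\int w_A\prod_i\zeta_i'(t_i)\,dt_i .$$

Finally, $\lambda^A=\lambda^R$ on $D$, so (A.4) becomes
$$\sum_R\lambda^Rv_R=0\quad\text{on }D,\qquad\text{for every }\lambda\in\mathcal L.\tag{A.5}$$

*Step 3: finding the manifold.* Let $\mathcal K'=\bigcup_R\operatorname{supp}v_R$. Consider the pairs $(V,\Sigma)$ in which $V\subseteq D$ is open, $\Sigma\subseteq V$ is a connected embedded analytic submanifold, and $\emptyset\ne\mathcal K'\cap V\subseteq\Sigma$. The pair $(D,D)$ is one of them. Choose a pair with $\dim\Sigma$ minimal.

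Let $\mathcal A$ be the non-empty collection of sets $R$ with $v_R\ne0$ on $V$. For non-empty $R\in\mathcal A$, Lemma 10(i) shows that $\{t_R:t\in\Sigma\}$ is not a null set. By Sard's theorem the projection is a submersion somewhere. So every $R\in\mathcal A$ is free on $\Sigma$.

It remains to show that the functions $\lambda\mapsto\lambda^R(t)$, $R\in\mathcal A$, are linearly dependent on $\mathcal L$ for every $t\in\Sigma$. Suppose they are independent at some point of $\Sigma$. Then there are $|\mathcal A|$ hazards $\lambda_{(j)}\in\mathcal L$ such that the analytic function
$$F(t)=\det\big(\lambda_{(j)}^R(t)\big)_{j,\,R\in\mathcal A}$$
is not identically zero on $\Sigma$. By (A.5) and Cramer's rule, $Fv_R=0$ on $V$ for all $R$. Hence $F$ vanishes on $\mathcal K'\cap V$.

If $\Sigma$ is a point, this is a contradiction. Otherwise $F|_\Sigma$ vanishes to finite order at each point of $\mathcal K'\cap V$. Let $r\ge1$ be the smallest such order, attained at $t'$. In a chart of $\Sigma$ around $t'$, some derivative $F_1$ of $F|_\Sigma$ of order $r-1$ has non-zero gradient at $t'$. By the choice of $r$, $F_1$ vanishes on $\mathcal K'$ near $t'$. So near $t'$ the set $\mathcal K'$ lies in the analytic hypersurface $\{F_1=0\}$ of $\Sigma$. This contradicts the minimality of $\dim\Sigma$. ∎

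### A.3 Proofs of Section 5: Goodness-of-fit Test via Stein Functions

#### Proof of Proposition 5

Let $P_{c,z}$ be the law with the same hazard as $P$, with $Z=z$ and $C=c$. The mixtures $(1-\varepsilon)P+\varepsilon P_{c,z}$ are null. Differentiating the mean of $g$ at $\varepsilon=0$ gives, for every $c>0$,
$$\int_0^cg^{(1)}(t,1,z)\lambda(t,z)S_X(t)\,dt+g^{(1)}(c,0,z)S_X(c)=0,$$
where $S_X$ is the survival function in group $z$. Hence $c\mapsto g^{(1)}(c,0,z)$ is locally absolutely continuous, tends to zero at 0, and has derivative $-\lambda k_g$. The claim follows from $g^{(1)}(O)=\Delta k_g(T,Z)+g^{(1)}(T,0,Z)$. ∎

#### Proof of Theorem 6

We write $\lesssim$ for an inequality up to a factor $C\ell^C$, with $C$ an absolute constant. The derivatives of $f$ up to order four are $\lesssim1$, because $f$ is constant on $\{\|x\|^2>\ell+1\}$. Also $\|U\|\le\ell n^{-1/4}$. Let $\mathbb E^*$ denote expectation given the second and third parts of the sample.

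**Parts (i) and (iii).** Under any null law, the coins of step 1 are independent and fair. Hence $\mathbb E_P\varphi'=\alpha_n$, and $\alpha_n\to0$ by Hoeffding's inequality.

We have $|W_b-W_{b-1}|\lesssim n^{-1/4}$. Choose $n_0$ so that, for $n\ge n_0$, the construction is well defined, these increments are at most $n^{-1/5}$, and $W_0\in[n^{-1/5},1-n^{-1/5}]$. Then $W_\sigma\in[0,1]$.

Under any null law, the $U_b$ are conditionally independent with mean zero. So $W$ is a martingale and $\mathbb E^*W_\sigma=W_0$. Since $\varphi'$ is independent of $W_\sigma$,
$$\mathbb E_P\varphi_n=\alpha_n+(1-\alpha_n)W_0=\alpha .$$

If $\mathbb E_Pg\ne0$ for some $g\in\mathcal D$, its success frequency converges to a value other than $1/2$. Then $\mathbb E_P\varphi_n\ge\mathbb E_P\varphi'\to1$.

**Part (ii).** All limits below are in probability under $P$. Since $\varphi'\to0$, it suffices to show that $W_\sigma-\varphi_n^P\to0$.

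*Selection.* Put $\xi_n=\xi\mathbb 1\{\|\xi\|\le\ell\}$. For a retained candidate $g$ of order $m$ and a tuple $\mathbf O$ of $m-1$ observations, put
$$e(t,z;\mathbf O)=m\big[g((t,1,z),\mathbf O)-g((t,0,z),\mathbf O)\big]-\xi_n(t,z).$$
With $O,\mathbf O,\mathbf O'$ independent,
$$\|k_g-\xi_n\|_\nu^2=\mathbb E_P\big[\Delta\,\langle e(T,Z;\mathbf O),e(T,Z;\mathbf O')\rangle\big].$$
The estimate in step 2 averages this integrand over as many disjoint groups of $2m-1$ observations as possible. The integrand is $\lesssim1$ and there are at most $\ell$ candidates. By Chebyshev's inequality, the largest estimation error tends to zero.

Every candidate is eventually retained, and $\|\xi_n-\xi\|_\nu\to0$. The functions $k_g$ are dense in the space of square-integrable $\mathcal H$-valued functions with coordinates in $\mathcal N_P^\perp$, and $\xi_P$ is the projection of $\xi$ on that space. Therefore $\|k_{\hat g}-\xi\|_\nu\to\|\xi_P-\xi\|_\nu$. By Pythagoras' theorem, $\|k_{\hat g}-\xi_P\|_\nu\to0$.

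*Calibration.* Let $Y^P=n^{-1/2}\sum_i\int\xi_P\,dM_i$, with the sum over the fourth part of the sample. Proposition 5, (B.1) and (B.2) give
$$B\,\mathbb E^*\|U_1\|^2\le\ell^3,\qquad \mathbb E^*\|Y_B-Y^P\|^2\le2\|k_{\hat g}-\xi_P\|_\nu^2+2B\ell^4/n\to0 .$$
In particular, $\Gamma=B\,\mathbb E^*[U_1U_1^\top]$ converges in trace norm to the covariance of $\int\xi_P\,dM$. In Frobenius norm,
$$\mathbb E\|\hat\Gamma-\Gamma\|^2\le\frac{B^2\,\mathbb E\|U_1\|^4}{\lfloor\sqrt n\rfloor}\lesssim n^{-1/4}.\tag{A.6}$$
These matrices have size at most $\ell$, so $\hat\Gamma$ has the same trace-norm limit as $\Gamma$.

By condition b), the limit law of $\|Y^P\|^2$ has a continuous distribution function, strictly increasing on $(0,\infty)$. It follows from (B.3) that $\hat q\to q_P$. Hence both $f(Y_B)$ and $\varphi_n^P$ differ from $\mathbb 1\{\|Y^P\|^2>q_P\}$ by a quantity tending to zero. This indicator is independent of the first three parts, and its mean tends to $\alpha$. Thus
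$$f(Y_B)-\varphi_n^P\to0,\qquad \mathbb E^*f(Y_B)\to\alpha.\tag{A.7}$$

*Hedging.* Put $v_b(x)=\mathbb E^*f(x+U_{b+1}+\dots+U_B)$ and $V_b=v_b(Y_b)$. Then $V$ is a martingale in $[0,1]$ with $V_B=f(Y_B)$, and $V_0-W_0\to0$ by (A.7).

Replace $U_{b+1},\dots,U_B$ one at a time by independent normal vectors with covariance $\hat\Gamma/B$, expanding $\nabla f$ to second order at each step (Lindeberg's method). This gives
$$\epsilon_n:=\sup_{b,x}\|\nabla v_b(x)-\nabla\hat v_b(x)\|\lesssim\|\hat\Gamma-\Gamma\|+B\,\mathbb E^*\|U_1\|^3+B^{-1/2}(\operatorname{tr}\hat\Gamma)^{3/2}.$$
By (A.6), $\epsilon_n=O_P(n^{-1/9})$.

By Taylor's formula, $V_b-V_{b-1}$ equals $\langle\nabla v_b(Y_{b-1}),U_b\rangle$ plus a martingale difference with second moment $\lesssim\mathbb E^*\|U_1\|^4$. Doob's inequality gives
$$\mathbb E^*\max_b\big|(W_b-W_0)-(V_b-V_0)\big|^2\lesssim\epsilon_n^2\,B\,\mathbb E^*\|U_1\|^2+B\,\mathbb E^*\|U_1\|^4\lesssim\epsilon_n^2+n^{-1/2}.$$
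So $W_\sigma-V_\sigma\to0$.

On $\{\sigma<B\}$, $W_\sigma$ is within $n^{-1/5}$ of 0 or 1. Since $V_B\in[0,1]$ has conditional mean $V_\sigma$,
$$\mathbb E(V_B-V_\sigma)^2\le\mathbb E\big[\mathbb 1\{\sigma<B\}\,V_\sigma(1-V_\sigma)\big]\to0 .$$
Hence $W_\sigma-f(Y_B)\to0$, and (A.7) completes the proof. ∎

#### Proof of Proposition 7

Any bounded function of $m$ observations can be written as $\sum_A\Delta^Aw_A$, where the $w_A$ depend only on the pairs $(T_i,Z_i)$. Its mean is then a polynomial functional $\Phi(y,h)$ of $y$ and $h=y\lambda$: the variables in $A$ are integrated against $h$, and the others against the law of $(T,Z)$. If $g$ is its symmetrization, the definition of $k_g$ gives
$$\int k_g\,\eta\,d\nu=\frac d{d\varepsilon}\Phi\big(y,(1+\varepsilon\eta)h\big)\Big|_{\varepsilon=0}.\tag{A.8}$$
For $g=\mathcal T\omega$, this is the right side of (3.1) with $\lambda^A(t)$ replaced by $\lambda^A(t)\sum_{i\in A}\eta(t_i,z_i)$.

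Below, $J\subset I$ ranges over compact intervals with rational endpoints, and $\omega$ over indicators of rational boxes. If (3.1) or (A.8) vanishes for all these $\omega$, the factor multiplying $\omega$ vanishes $\pi$-almost surely.

**Case 1.** Let $s$ be uniform on $J^{d+1}$ and put $\beta(s)=\sum_ib(s_i)$. Let $s'$ be a conditionally independent copy of $s$ given $\beta(s)$, and let $\pi$ be the law of $(s,s')$. Let $\mathcal A$ consist of the two halves of the coordinates, with coefficients $1/\prod_i\lambda_0(s_i)$ and $-1/\prod_i\lambda_0(s_i')$. With $\varrho=\lambda/\lambda_0$, the sum in (3.1) is
$$\prod_i\varrho(s_i)-\prod_i\varrho(s_i').$$
It vanishes on the class, since $\beta(s)=\beta(s')$. Let $\mathcal D$ consist of the resulting Stein functions.

We use the classical Darmois–Koopman–Pitman argument, in weak form. For a function $u$ on $J^{d+1}$, let $\mathcal Vu$ be the determinant whose $i$-th row is $(b_1'(s_i),\dots,b_d'(s_i),\partial_iu)$. For smooth $F$, the chain rule gives $\mathcal V(F\circ\beta)=0$. Smooth functions are dense in $L^1$ of the law of $\beta(s)$. So the same equation holds in the sense of distributions, on the interior of $J^{d+1}$, whenever $F\circ\beta$ is integrable.

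Suppose that $P$ is undetected and $J\subset(0,\tau)$. Then $\prod_i\varrho(s_i)=\prod_i\varrho(s_i')$ almost surely, so this product is a function of $\beta(s)$. Applying $\mathcal V$ shows that the antisymmetrized tensor product of the distributions $\varrho b_1',\dots,\varrho b_d',\varrho'$ is zero. They are therefore linearly dependent. Unless $\varrho=0$ on $J$, the first $d$ are independent, because a non-trivial combination of the $b_j'$ has isolated zeros. Hence $\varrho'=(\theta\cdot b')\varrho$ for some $\theta$, and $\varrho=\gamma e^{\theta\cdot b}$ on $J$. Now let $J$ increase to $(0,\tau)$.

Next let $P$ be null. By (A.8), $\mathcal N_P$ contains $\operatorname{span}(1,b_1,\dots,b_d)\cap L^2(\nu)$. Conversely, let $\eta\in\mathcal N_P$ and $J\subset(0,\tau)$. Then $\sum_i\eta(s_i)$ is a function of $\beta(s)$. Applying $\mathcal V$ shows that $b_1',\dots,b_d',\eta'$ are linearly dependent, so $\eta$ is in this span.

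**Case 2.** Rescale time so that $t_0=1$, and work with $x=\log t$. On this scale a Weibull law has $h(x)=y(x)\gamma e^{\kappa x}$. The constraint is $\gamma=c\kappa$, where $c=-\log s_0$.

For each integer $j\ge1$, take a smooth non-zero $w\ge0$ supported in $(-j-1,-j)$. Put $C_y=(wy)*(wy)$ and $C_h=(wh)*(wh)$, and define
$$\Phi_1=\int C_h\,y,\qquad\Phi_2=\int C_y\,h,\qquad\Phi_3=-2\int C_hC_y',\qquad\Phi_4=\int C_hC_y .$$
Each is the mean of a bounded function of three or four observations. To obtain it, replace each $h$ by a point mass of size $\Delta_i$ at $\log T_i$, and each $y(x)$ by $\mathbb 1\{\log T_i\ge x\}$, with a new observation each time. For $\Phi_3$, the resulting version of $C_y$ is Lipschitz with constant at most $\|w\|_\infty(\|w\|_\infty+\|w'\|_1)$. Its derivative is evaluated at a sum of two uncensored log times, which has a density.

For any fixed $y$ and $h=y\gamma e^{\kappa x}$, we have $C_h=\gamma^2e^{\kappa x}C_y$. Hence $\Phi_1=\gamma\Phi_2$, and integration by parts gives $\Phi_3=\kappa\Phi_4$. Therefore
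$$\Phi_1\Phi_4-c\,\Phi_2\Phi_3=(\gamma-c\kappa)\,\Phi_2\Phi_4 .$$
The left side is the mean of a bounded Stein function of order seven. Add these functions to the family of case 1 for the Weibull class.

For large $j$ we have $\Phi_2\Phi_4>0$, so every Weibull law with $\gamma\ne c\kappa$ is detected. For $\eta=\eta_0+\eta_1x$, we may compute (A.8) along the path $he^{\varepsilon\eta}$, since only a compact range of $x$ is involved. The result is $c(\kappa\eta_0-\eta_1)\Phi_2\Phi_4$. Hence $\mathcal N_P$ is spanned by $1+\kappa x$.

**Case 3.** For $z\ne z'$, let $(s,t)$ be uniform on $J^2$. Apply Proposition 3 to the four pairs $(s,z),(t,z'),(t,z),(s,z')$ and the relation
$$\lambda(s,z)\lambda(t,z')-\lambda(t,z)\lambda(s,z')=0 .$$
If $P$ is undetected, this holds for almost all $s,t<\tau_z\wedge\tau_{z'}$, which is the stated linear dependence. For null $P$, (A.8) shows that $\eta\in\mathcal N_P$ if and only if each $\eta(\cdot,z)-\eta(\cdot,z')$ is almost everywhere constant on $\{\lambda_0>0\}\cap(0,\tau_z\wedge\tau_{z'})$. Taking $\eta_0=\eta(\cdot,z')$ for a group with the largest $\tau_{z'}$ gives the stated form. ∎

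### A.4 Proofs of Section 6: Examples and Results

The following lemma is a variant of the Ostrowski–Kolchin theorem on the independence of integrals [Kolchin, 1968]. We include a direct proof.

**Lemma 11.** Let $r_1,\dots,r_m$ satisfy $r_i'=p_ir_i+q_i$ on an open interval, where $p_i$ and $q_i$ are rational functions of the variable $\theta$. Suppose that none of these equations has a rational solution, and that $p_i-p_j$ is a non-zero constant for $i\ne j$. Then the products $\prod_{i\in A}r_i$, $A\subseteq[m]$, are linearly independent.

*Proof.* Suppose that a non-zero polynomial $Q=\sum_Aa_A(\theta)\prod_{i\in A}x_i$, with rational functions as coefficients, vanishes at $x=r(\theta)$. Choose $Q$ of least degree $d\ge1$ and, subject to this, with the fewest monomials of degree $d$. Normalize so that $a_{A_0}=1$ for some $A_0$ of size $d$.

Write $p_A=\sum_{i\in A}p_i$. The polynomial
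$$\partial_\theta Q+\sum_i(p_ix_i+q_i)\,\partial_{x_i}Q-p_{A_0}Q$$
has the same form and also vanishes at $r(\theta)$. It has degree at most $d$ and fewer monomials of degree $d$. It is therefore zero.

Fix $j\in A_0$ and put $A_1=A_0\setminus\{j\}$. For $i\notin A_0$, the coefficient indexed by $A=A_1\cup\{i\}$ gives $a_A'=(p_j-p_i)a_A$. This forces $a_A=0$, since $a_A$ is rational. The coefficient indexed by $A_1$ then gives $a_{A_1}'+q_j=p_ja_{A_1}$. So $-a_{A_1}$ is a rational solution of the $j$-th equation, a contradiction. ∎

#### Proof of Theorem 8

An exact test for a class is exact for each subclass. For the negative statements, Theorem 4 therefore reduces the problem to finding an analytic subclass on which the $2^m$ products $\lambda^A(t)$ are linearly independent whenever $t_1,\dots,t_m$ are distinct. Dividing by $\lambda^{[m]}(t)$, we may equally work with products of the reciprocals $1/\lambda(t_i)$.

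**(i)** Write $\lambda(t)=x'(t)R(x(t))$ and fix $s$. After multiplication by a common denominator, the functions $1$, $R(x)$, $R(x+s)$ and $R(x)R(x+s)$ are polynomials of degree at most two in $e^{\kappa x}$. They are therefore linearly dependent, and
$$\det\big(1,\ R(x_i),\ R(x_i+s),\ R(x_i)R(x_i+s)\big)_{i=1,\dots,4}=0 .$$
Let $(x_1,\dots,x_4,s)$ vary in a small ball on which the eight times are distinct. This defines $\Sigma$. The determinant is a signed sum of distinct monomials, each involving points $x_j$, $x_k+s$, $x_l$, $x_l+s$ with $j,k,l$ distinct. These four linear forms are independent, so the corresponding set is free. The known factors $x'(t)$ are absorbed in the coefficients.

**(ii)** Put $\theta=-\mu/\sigma$ and $x_i=(\log t_i)/\sigma$. Then $1/\lambda(t_i)=\sigma t_iR(\theta+x_i)$, where the Mills ratio $R$ satisfies $R'(u)=uR(u)-1$. This equation has no rational solution. At a pole the left side would have higher order than the right, and for a polynomial the degrees would differ. Lemma 11 applies with $p_i=\theta+x_i$ and $q_i=-1$.

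**(iii)** Let $\theta$ be the rate. Then $1/\lambda(t_i)=t_iR(\theta t_i)$, where $R(u)=u^{-a}e^u\int_u^\infty v^{a-1}e^{-v}dv$ satisfies
$$uR'(u)=(u-a)R(u)-1 .$$
A rational solution can have a pole only at 0. So it is a non-zero finite sum $\sum_kc_ku^k$ over integers $k$, with
$$(k+a)c_k=c_{k-1}-\mathbb 1\{k=0\}.$$
Its largest exponent must be $-1$, and its smallest exponent $k$ must then satisfy $k+a=0$. If $a$ is not an integer there is no such solution, and Lemma 11 applies with $p_i=t_i-a/\theta$ and $q_i=-1/\theta$.

If $a$ is an integer, $\lambda(t_i)$ is a ratio of polynomials in $\theta$ of degree at most $a$. After clearing denominators, the $2^m$ products are polynomials of degree at most $am$. They are linearly dependent once $2^m>am+1$. This is a free relation on the open set $\{t_1<\dots<t_m\}$.

**(iv)** Consider the positive hazards $\lambda(t)=c+q(t)e^{-t}$, where $c=-t_0^{-1}\log s_0$ and $q$ is a polynomial with $\int_0^{t_0}q(t)e^{-t}dt=0$. On polynomials of degree at most $2m$, the values $q(t_1),\dots,q(t_m)$ and this integral can be prescribed freely: interpolate, and then add a multiple of $\prod_i(t-t_i)^2$. Small coefficients keep $\lambda$ positive. So the vectors $(\lambda(t_i))_i$ fill an open set, and the products are linearly independent. ∎

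#### Proof of Theorem 9

If $\sum_zc_zr_z=0$ with the $c_z$ not all zero, then $\sum_zc_z\lambda(t,z)=0$. This is a free relation on the diagonal $\{(t,\dots,t)\}$, with one coordinate for each $z$.

Conversely, suppose that the $r_z$ are linearly independent and that a free relation holds on $\Sigma$. By analyticity, there is $t\in\Sigma$ at which $t_i=t_j$ only if this equality holds on all of $\Sigma$. Let $s_1,\dots,s_d$ be its distinct coordinates. A free set contains at most one index with $t_i=s_k$, for each $k$.

As $H$ varies, the vectors $(u_k,v_k)_{k\le d}=(H(s_k),H'(s_k))_{k\le d}$ fill a non-empty open box. For example, take $H(t)=\log t+q(\log t)e^{-(\log t)^2}$, with $q$ a polynomial of degree less than $2d$ with small coefficients.

For a free set $A$, $\lambda^A(t)$ is a product over $k$ of factors equal to 1 or to $v_kr_z(u_k)$ for some $z$. Different sets give different choices of factors, because $t$ is separated. The functions 1 and $v\,r_z(u)$, $z\in\mathcal Z$, are linearly independent on every open rectangle, by analyticity. Hence their tensor products are linearly independent, which contradicts the relation. Theorem 4 completes the proof. ∎

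## B Known Identities

For $k\in L^2(\nu)$ with values in a separable Hilbert space, the martingale integral has mean zero and satisfies [Aalen et al., 2008, Chapter 2, applied to each coordinate]
$$\mathbb E_P\Big\|\int k\,dM\Big\|^2=\|k\|_\nu^2.\tag{B.1}$$

Let $\bar g$ be the U-statistic, on $L$ observations, of a centred symmetric function $g$ of order $m\le L$. In Hoeffding's decomposition, averaging multiplies the variance of the component of degree $j$ by $\binom mj/\binom Lj\le(m/L)^j$. Hence
$$\mathbb E\|\bar g\|^2\le\frac mL\,\mathbb E\|g\|^2,\qquad\mathbb E\Big\|\bar g-\frac1L\sum_{i=1}^Lg^{(1)}(O_i)\Big\|^2\le\frac{m^2}{L^2}\,\mathbb E\|g\|^2.\tag{B.2}$$

For covariance operators $\Gamma_1$ and $\Gamma_2$, the Powers–Størmer inequality states that
$$\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|_{\mathrm{HS}}^2\le\|\Gamma_1-\Gamma_2\|_{\mathrm{tr}}.\tag{B.3}$$
So convergence of covariances in trace norm implies weak convergence of the centred Gaussian laws.
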